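# Compositional Sampling in Unknown Nonlinear Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional generation aims to sample a combination of concepts, given one pretrained score-based model per concept. If the concepts act on independent coordinates of some invertible feature map, a product formula gives the density of the combination. Bradley et al. (2025) showed that reverse diffusion samples this density when the feature map is orthogonal. Whether it can be sampled efficiently for nonlinear feature maps was left unresolved. We show that the answer depends on whether the likelihood ratios of the concepts have plateaus.

For scalar concepts without plateaus, we give a polynomial-time sampler with a total variation guarantee. It applies to any unknown smooth feature map of polynomial distortion and to any number of concepts, and it assumes neither log-concavity nor isoperimetry. It extends to vector-valued and to causally related concepts. If plateaus are allowed, exponentially many queries are necessary. This holds already for two scalar concepts over a Gaussian base, even with scores that are exponentially accurate at every point and every noise level.

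## 1 Introduction

Score-based generative models can be combined after training [7, 14]. Given a base density $p_0$ and densities $p_1,\dots,p_k$ that each add one concept, the usual target is

$$
p_\star=p_0\prod_{i=1}^k\frac{p_i}{p_0}. \tag{1}
$$

Bradley et al. [4] proved that (1) has the intended meaning whenever the concepts modify independent blocks of coordinates in *some* feature space. The feature map may be any diffeomorphism, and it need not be known.

Sampling from (1) is a separate problem. The target can be multimodal and nearly disjoint from all the given models, which rules out the standard guarantees for Langevin dynamics and importance sampling. Reverse diffusion with summed scores is correct for orthogonal feature maps [4], but in general adding noise does not commute with (1) [4, 7]. Soiffer et al. [18] conjecture that in some settings no inference-time method is efficient. We therefore ask: *when can the composition be sampled in polynomial time if the feature map is nonlinear and unknown?*

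Our sampler first recovers a coordinate for each concept from differences of scores. It reads the desired value of each coordinate from a sample of the corresponding model. It then moves a base sample slowly toward these values by restrained Langevin dynamics. The chain never has to mix between modes, because the initial samples already supply the correct mode weights.

**Structure and Contributions.** After fixing notation (§2) and the model (§3), we state our results in §4. Related work and limitations follow in §5 and §6, and all proofs are in the appendix. Our *main contributions* are:

- A polynomial-time sampler for compositions in unknown nonlinear feature spaces, under a discrepancy condition on the concepts (Thm. 4.2).
- An exponential query lower bound when this condition is dropped (Thm. 4.3), or when a vector-valued concept has one model fewer than the condition requires (Cor. 4.4).

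## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $\langle x\rangle=1+|x|$. The standard Gaussian law and its density are both denoted by $\gamma$. All maps and densities are smooth, and all densities are positive. Running times count operations on real numbers.

**Access to a model.** A distribution $P$ with density $p$ is *available* if we can draw samples from it and query a score oracle. A score oracle with error $\eta$ is a fixed measurable function within distance $\eta$ of $\nabla\log p$ at every point that may be queried. The score at noise level $\sigma$ is the score of $P*N(0,\sigma^2I)$. Our algorithm uses only level zero, while our lower bound permits all levels.

## 3 Problem Setting

**Definition 3.1 (Latent concept model).** A *feature map* is a diffeomorphism $A=(z_1,\dots,z_k,w)$ of $\mathbb R^d$, with concept blocks $z_i\in\mathbb R^{m_i}$ and a possibly empty background block $w$. Under the base distribution $P_0$, the features have density

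$$
\omega(w)\prod_{i=1}^k q_i(z_i\mid z_{\mathrm{pa}(i)}),
$$

where the parent sets come from a directed acyclic graph on the concept blocks. A *concept model for block $i$* is a distribution of $x$ obtained by replacing the factor $q_i$ with a density of $z_i$ alone.

A graph without edges gives the factorized conditionals in feature space of [4]. In that case $P_0$ is itself a concept model for every block.

**The task.** The base $P_0$ is available, together with one concept model $P_i$ per block, with new factor $\tilde q_i$. We must sample from the distribution $P_\star$ whose features have density $\omega(w)\prod_i\tilde q_i(z_i)$. By the change of variables formula, its density is (1). The feature map, the graph and the latent densities are unknown.

**Assumption 3.2 (Regularity).** There are a known constant $c\ge1$ and a known $\Lambda\ge d$ such that, for all $x$ and every available density $p$,

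$$
|A(x)|,\ \|DA(x)\|,\ \|DA(x)^{-1}\|,\ \|D^2A(x)\|,\ |\nabla\log p(x)|,\ \|\nabla^2\log p(x)\|\le\Lambda\langle x\rangle^c,
$$

and moreover $|x|\le\Lambda\langle A(x)\rangle^c$ and $\mathbb E_p\,e^{|X|/\Lambda}\le2$.

We treat $c$ as fixed and measure complexity in $\Lambda$, which also bounds $d$ and $k$. Every block, including the background, may have modes separated by regions of exponentially small density.

## 4 Theory

### 4.1 Sampling in polynomial time

**Discrepancy between concept models.** Let $P^{(0)},P^{(1)},\dots$ be concept models for block $i$, with factors $q^{(0)},q^{(1)},\dots$. Set $\rho_l=\log(q^{(l)}/q^{(0)})$. The Jacobian of $A$ and all other factors cancel in a density ratio, so

$$
\nabla\log p^{(l)}(x)-\nabla\log p^{(0)}(x)=\nabla(\rho_l\circ z_i)(x). \tag{2}
$$

This identity is a standard tool in identifiability theory [11, 20, 22]. Our condition is a quantitative version of the interventional and block-interventional discrepancy conditions of Wendong et al. [22].

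**Assumption 4.1 (Discrepancy).** Each block $i$ satisfies one of the following, and we know which.

**(a) No plateau.** The block is scalar, and two concept models for it are available whose log-ratio $\rho$ satisfies

$$
\max_{|z'-z|\le\ell}|\rho'(z')|\ge\frac{\ell^c}{\Lambda\langle z\rangle^c}\qquad\text{for all }z\in\mathbb R,\ 0<\ell\le1.
$$

**(b) Full rank.** There are $m_i+1$ available concept models for the block, and $\rho=(\rho_1,\dots,\rho_{m_i})$ satisfies $\|D\rho^{-1}\|\le\Lambda$ everywhere, where $D\rho^{-1}$ is the inverse of the Jacobian matrix.

In the setting of [4], the two models in (a) can be $P_0$ and $P_i$, so no further model is needed. The ratio need not be monotone. For example, (a) holds if $\rho'$ is a polynomial of degree at most $c$ whose leading coefficient has magnitude at least $2^c/\Lambda$. Condition (b) holds for exponential tilts of any density along a well-conditioned basis.

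**Theorem 4.2.** *Under Asms. 3.2 and 4.1, there is an algorithm that, given $\varepsilon\in(0,1)$, outputs a sample within total variation distance $\varepsilon$ of $P_\star$. It uses $\mathrm{poly}(\Lambda,1/\varepsilon)$ samples, score queries and operations. It needs scores only at noise level zero, with error $1/\mathrm{poly}(\Lambda,1/\varepsilon)$, on a ball of radius $\mathrm{poly}(\Lambda,1/\varepsilon)$.*

**The sampler.** Let $N$ be a sufficiently large polynomial in $\Lambda$ and $1/\varepsilon$. Set $\sigma=N^{-1/32}$ and $\tau=N^{-5/8}$. All vectors $\xi$ and $G$ below are independent standard Gaussians.

1. Use (2) to construct $u=(u_1,\dots,u_k)$, where each $u_i$ is an invertible function of $z_i$ (Lemma B.2).
2. Draw $X^{(i)}\sim P_i$ independently for $i=0,\dots,k$, and set
$$
y_0=u(X^{(0)})+\sigma\xi_0,\qquad y_1=\big(u_i(X^{(i)})\big)_{i=1}^k+\sigma\xi_1,\qquad y_t=(1-t)y_0+ty_1 .
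$$
3. Define the drift
$$
b_t=\nabla\log p_0+t\sum_{i=1}^k(\nabla\log p_i-\nabla\log p_0)-\sigma^{-2}Du^\top(u-y_t). \tag{3}
$$
Let $\hat b_t(x)$ be its numerical evaluation, replaced by zero if $|x|>N$ or if the result has norm above $N$.
4. Starting from $X_0=X^{(0)}$, iterate $X_j=X_{j-1}+\tau\hat b_{j/N}(X_{j-1})+\sqrt{2\tau}\,G_j$ and output $X_N$.

The last term of (3) confines the concept coordinates to a small region in which they are nearly Gaussian. The law of the background is the same for all $t$. The distributions tracked by the chain therefore move only a polynomial distance in Wasserstein space. The algorithm never needs to recover $w$.

### 4.2 The discrepancy condition cannot be dropped

**Scalar concepts.** On a plateau, the score difference (2) vanishes and no longer indicates how to change the concept. This can hide the composition from every oracle.

**Theorem 4.3.** *For all sufficiently large $d$, there is a family of latent concept models with score oracles such that:*

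- *there are two scalar concepts, the graph has no edges, and $P_0=N(0,I_d)$;*
- *Asm. 3.2 holds with an absolute constant $c$ and $\Lambda=d^{O(1)}$;*
- *the oracles for $P_0,P_1,P_2$ are exact at noise level zero, and have error at most $e^{-d}$ at every point of $\mathbb R^d$ and every noise level;*
- *every randomized algorithm using at most $e^{d/1000}$ samples and queries has, on some member of the family, an output law at total variation distance at least $0.99$ from $P_\star$.*

Thus a regular factorization in a nonlinear feature space does not by itself permit efficient composition.

**Vector-valued concepts.** The number of models in Asm. 4.1(b) is optimal.

**Corollary 4.4.** *Let $2\le m\le d$. The lower bound of Thm. 4.3 also holds in dimension $d+2(m-1)$ with two blocks of dimension $m$. Each block has $m$ available concept models, and the Jacobian of their $m-1$ log-ratios has all singular values at least one.*

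| Feature map | Concepts | Sampling | Reference |
|---|---|---|---|
| Orthogonal | Independent blocks | Reverse diffusion | [4] |
| Nonlinear | Scalar, no plateau | Polynomial | Thm. 4.2 |
| Nonlinear | Scalar, plateaus allowed | Exponential lower bound | Thm. 4.3 |
| Nonlinear | Dimension $m$, $m+1$ models, full rank | Polynomial | Thm. 4.2 |
| Nonlinear | Dimension $m\ge2$, $m$ models, full rank | Exponential lower bound | Cor. 4.4 |

## 5 Related Work

**Composing diffusion models.** The closest work is [4], which supplies the factorized model and the guarantee for orthogonal features. Markov chain corrections [7] and Feynman–Kac particle methods [17] address the bias of summed scores. Touron et al. [19] bound the error of compositional annealing through curvature constants of the intermediate laws. To our knowledge, none of these gives a polynomial bound for multimodal concepts under a nonlinear feature map. The conjecture of Soiffer et al. [18] is motivated by inaccurate scores away from the training data. Thm. 4.3 proves an oracle impossibility of this kind that persists when scores are accurate everywhere.

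**Identifiability from interventions.** Discrepancy conditions and pairs of perfect interventions are known to identify latent variables under nonlinear mixing [20, 21, 22]. These are population-level results. Lemma B.2 computes the intervened coordinates from polynomially many inexact queries, including across critical points of the likelihood ratio.

**Annealing without isoperimetry.** Guo, Tao and Chen [8] bound the error of annealed Langevin dynamics by the Wasserstein action of the annealing path. We use this principle, and construct a computable path of small action. Our one-step estimate uses a shifted change of measure, as in [1, 2]. Moving quadratic restraints come from steered molecular dynamics [16], and the Gaussian auxiliary variable also appears in the proximal sampler [12].

**Lower bounds.** Hardness results are known for diffusion posterior sampling [9] and for sampling a single diffusion model with few queries [23]. Our construction combines a hidden direction [6] with measure-preserving maps related to the radius-dependent rotations of [10]. Lemma C.2 handles distant queries, a role played in optimization by the soft projection of [5].

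## 6 Discussion

**Limitations.** **(i) Score accuracy:** Thm. 4.2 needs accurate scores in regions that may contain little training data. It resolves the inference problem, but not the estimation problem raised in [18]. **(ii) Complexity:** The polynomial has large degree, and we make no claim about practical performance. **(iii) Scope:** The factorization is assumed exact. The lower bounds are worst-case statements, and particular instances with plateaus can be easy, as the orthogonal case shows.

**Discrepancy as a computational condition.** Formula (1) determines the target whether or not the concepts are identifiable. Our results show that a condition introduced for identifiability also governs whether polynomial-time sampling can be guaranteed.

# Appendix

## Overview

- App. A collects conventions and cited facts.
- App. B proves Thm. 4.2.
- App. C constructs the hard instances and proves Thm. 4.3 and Cor. 4.4.

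## A Notation and Standard Facts

The symbol $C$ denotes a constant depending only on $c$. The symbol $M$ denotes a quantity at most $C(\Lambda/\varepsilon)^C$. Both may change between occurrences, and neither depends on $N$.

A function $F$ is *tame* if $\|F(x)\|\le M\langle x\rangle^C$. Products and compositions of tame functions are tame. A function is *efficiently computable* if it can be evaluated to accuracy $\eta$ on $|x|\le B$ at cost $\mathrm{poly}(M,B,1/\eta)$, using scores of error $1/\mathrm{poly}(M,B,1/\eta)$.

We use four known facts.

**(F1)** A smooth map $\mathbb R^m\to\mathbb R^m$ whose inverse Jacobian has norm at most $\Lambda$ everywhere is a diffeomorphism with $\Lambda$-Lipschitz inverse (Hadamard's theorem).

**(F2)** If $\nu\propto e^\phi\gamma$ with $\phi$ smooth and $|\phi|\le1$, then $W_2^2(\nu',\nu)\le2e^2\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$. This combines the Gaussian log-Sobolev inequality, the Holley–Stroock perturbation bound [3, Ch. 5] and [15].

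**(F3)** For a smooth positive probability density $\pi$ on $\mathbb R^d$, the diffusion $dZ_s=\nabla\log\pi(Z_s)\,ds+\sqrt2\,dB_s$ started from $\pi$ does not explode and is stationary [3, Ch. 3].

**(F4)** Suppose $Z_0=y$ and $dZ_s=\beta_s\,ds+\sqrt2\,dB_s$, with $\beta$ adapted and square integrable. Then, for every vector $b$,

$$
\mathrm{KL}\big(\mathrm{law}(Z_\tau)\,\|\,N(y+\tau b,2\tau I)\big)\le\tfrac14\,\mathbb E\int_0^\tau|\beta_s-b|^2ds .
$$

This is [13, Prop. 1] together with data processing.

## B Proofs for the Sampler

### B.1 Lemmata

**Lemma B.1 (Ordering a concept).** *Let $z=z_i$ satisfy Asm. 4.1(a). After possibly replacing $z$ by $-z$, the field $n=\nabla z/|\nabla z|$ is efficiently computable. At the same polynomial cost, we can decide which of $z(x),z(x')$ is larger whenever $|x|,|x'|\le B$ and $|z(x)-z(x')|\ge\eta$.*

*Proof.* By (2), we can query $g=\rho'(z)\nabla z$. Choose $L\ge1$, polynomial in $\Lambda$ and $B$, such that the following hold on the ball of radius $B+1$:

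- $|z|,|g|\le L$ and $1/L\le|\nabla z|\le L$;
- $\nabla z$, $n$ and $g$ are $L$-Lipschitz;
- $|\rho''(z)|\le L$.

The last bound follows by differentiating $\rho'(z)=g\cdot\nabla z/|\nabla z|^2$ along $n$.

*The normal, up to sign.* Let $\ell\le1/(2L^2\sqrt d)$. Some coordinate $j$ has $|\partial_jz(x)|\ge1/(L\sqrt d)$. On the segment $x+[-\ell,\ell]e_j$, the function $z$ therefore takes every value within $\ell/(2L\sqrt d)$ of $z(x)$. By Asm. 4.1(a), $|g|\ge\beta$ somewhere on this segment, for a known $\beta=1/\mathrm{poly}(\Lambda,L,1/\ell)$.

Query $g$ with error at most $\beta\ell/8$ on grids of mesh $\beta/(2L)$ along all $d$ such segments. Some grid point has $|g|\ge\beta/2$, so the longest answer comes from a point $x''$ with $|g(x'')|\ge\beta/4$. After normalization, this answer is within $\ell$ of $\pm n(x'')$, hence within $(L+1)\ell$ of $\pm n(x)$.

*The sign.* Fix one estimate at the origin with error at most $1/8$, and orient $z$ to agree with it. Traverse the segment $[0,x]$ in steps of length at most $1/(4L)$, using estimates of error at most $1/8$. At each step choose the sign that gives positive inner product with the preceding estimate. By induction, all signs are correct.

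*The order.* Since $|g|\,n=|\rho'(z)|\nabla z$,

$$
F(x):=\int_0^1|g(\lambda x)|\;n(\lambda x)\cdot x\,d\lambda=\int_{z(0)}^{z(x)}|\rho'| .
$$

The first integrand has a polynomial Lipschitz constant, so Riemann sums compute $F$ efficiently.

Consider an interval of length $\eta\le1$ in the range of $z$ on the ball. Its middle half contains a point where $|\rho'|\ge\beta':=(\eta/4)^c/(\Lambda(1+L)^c)$. The integral of $|\rho'|$ over the interval is then at least $(\beta'/2)\min\{\eta/4,\beta'/(2L)\}$. Evaluating $F(x)$ and $F(x')$ to one third of this quantity decides the order. ∎

The derivative of $F$ can vanish, so $F$ is not yet a usable coordinate. The next lemma provides one.

**Lemma B.2 (Concept coordinates).** *There is a preprocessing step of cost $M$ after which, with probability at least $1-\varepsilon$, the following holds. There are diffeomorphisms $h_i$ of $\mathbb R^{m_i}$, closed convex sets $Q_i$ and a margin $\delta\ge1/M$ such that, with $u_i=h_i\circ z_i$:*

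1. *$h_i$, $h_i^{-1}$, $Dh_i$, $(Dh_i)^{-1}$ and $D^2h_i$ are tame;*
2. *$u_i\in Q_i$ with probability at least $1-\varepsilon/k$ under both $P_0$ and $P_i$;*
3. *$u_i$ and $Du_i$ agree with efficiently computable functions wherever $\mathrm{dist}(u_i(x),Q_i)\le\delta$.*

*Proof.* **Case (b).** Take $h_i=\rho-\rho(z_i(0))$ and $Q_i=\mathbb R^{m_i}$. By (2), the rows of $Du_i$ are score differences, and integrating them along $[0,x]$ gives $u_i(x)$. Item 1 follows from (F1), the chain rule and Asm. 3.2.

**Case (a).** We omit the index on $z$, $h$, $u$ and $Q$. Draw $O((k/\varepsilon)\log(2k/\varepsilon))$ samples from each of $P_0$ and $P_i$, and join each sample to the origin by a segment. The range of $z$ on these segments is a compact interval $I$.

Among $j$ independent samples, the probability that mass greater than $\alpha$ lies above the maximum is at most $(1-\alpha)^j$, and likewise below the minimum. Hence, with probability at least $1-\varepsilon/k$, the interval $I$ has mass at least $1-\varepsilon/k$ under both laws, and all samples have norm at most some fixed $B\le M$. Assume this event, and take $L$ as in Lemma B.1.

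Set $\ell=1/(4L^2)$, and cover the segments by a grid $\Xi$ of mesh $\ell/(8L^2)$. For each $\xi\in\Xi$, compute a unit vector $e_\xi$ within $1/4$ of $n(\xi)$. The function $G_\xi(\lambda)=z(\xi+\lambda\ell e_\xi)$ on $[-1,1]$ satisfies

$$
\frac{\ell}{2L}\le G_\xi'\le\ell L,\qquad|G_\xi''|\le\ell^2L .
$$

Fix an explicit smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that is constant on each side of $[-3/4,3/4]$ and has $\chi'\ge1/2$ on $[-1/2,1/2]$. Extend each $\chi\circ G_\xi^{-1}$ to $\mathbb R$ by constants, and set

$$
\bar h=\sum_{\xi\in\Xi}\chi\circ G_\xi^{-1}.
$$

Then $\bar h$ is smooth, $0\le\bar h,\bar h'\le M$ and $|\bar h''|\le M$. The term indexed by $\xi$ has derivative at least $1/(2\ell L)\ge1$ within distance $\ell/(4L)$ of $z(\xi)$. Every point of $I$ is within $\ell/(8L)$ of some $z(\xi)$. With $\delta=\ell/(32L)$, it follows that $\bar h'\ge1$ within $4\delta$ of $I$.

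Add to $\bar h$ a smooth function that vanishes within $2\delta$ of $I$, has slope in $[0,1]$, has slope one beyond distance $4\delta$, and has second derivative at most $M$ in magnitude. Call the sum $h$, and put $Q=h(I)$. Then $1\le h'\le M$, and items 1 and 2 follow.

If $\mathrm{dist}(u(x),Q)\le\delta$, then $\mathrm{dist}(z(x),I)\le\delta$, so $u=\bar h\circ z$ near $x$. To evaluate $\bar h(z(x))$, use Lemma B.1 to compare $x$ with points $\xi+\lambda\ell e_\xi$ and bisect in $\lambda$. A comparison can fail only when the two values of $z$ are within its tolerance, so each term is computed efficiently. The Hessian of $\bar h\circ z$ is tame, so finite differences compute its gradient efficiently. Finally, take the smallest $\delta$ over the blocks and a union bound. ∎

### B.2 Proof of Theorem 4.2

Condition on successful preprocessing, and let $Q=\prod_iQ_i$. We prove an error bound $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

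The map $\Psi=(u,w)$ is a diffeomorphism, and $\Psi$, $\Psi^{-1}$, $D\Psi$, $(D\Psi)^{-1}$ and $D^2\Psi$ are tame. In these coordinates, $P_0$ and $P_\star$ have densities $e^{\psi_0(u)}\omega(w)$ and $e^{\psi_1(u)}\omega(w)$. With $\psi_t=(1-t)\psi_0+t\psi_1$,

$$
p_0^{1-t}p_\star^t=e^{\psi_t(u)}\,\omega(w)\,|\det D\Psi| . \tag{4}
$$

Differentiating the logarithm of (4) and evaluating at $w=0$ shows that $\nabla\psi_0$ and $\nabla\psi_1$ are tame. The drift (3) is

$$
b_t=\nabla\log\big(p_0^{1-t}p_\star^t\,e^{-|u-y_t|^2/(2\sigma^2)}\big).
$$

**Step 1: The endpoints.** Except with probability $O(\varepsilon)$, the samples $X^{(i)}$ have norm at most $M$, and the values of $u_i$ needed in step 2 of the sampler lie in $Q_i$. We compute these values to accuracy $1/N$. Gaussian noise of scale $\sigma$ is then added. Replacing the computed values by exact ones therefore changes the law of $(X^{(0)},y_0,y_1)$ by at most $O(\varepsilon)+M/(N\sigma)$ in total variation. We analyze the sampler with exact endpoints.

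Define

$$
\bar\pi_0\propto p_0\,e^{-|u-y_0|^2/(2\sigma^2)},\qquad\bar\pi_1\propto p_\star\,e^{-|u-y_1|^2/(2\sigma^2)}.
$$

By Bayes' rule, $X^{(0)}$ has law $\bar\pi_0$ given $(y_0,y_1)$. Under $P_i$, block $z_i$ has marginal $\tilde q_i$. Thus $(u_i(X^{(i)}))_i$ has the law of $u$ under $P_\star$, and the average of $\bar\pi_1$ over $y_1$ is exactly $P_\star$.

For $N$ large, with probability $1-O(\varepsilon)$ both endpoints have norm at most $M$ and lie within $\delta/2$ of $Q$. Fix such endpoints. By convexity, every $y_t$ has the same properties. In particular, $\sigma^2b_t$ and $\sigma^2Db_t$ are tame. We choose the numerical precision so that $b_t(x)$ is evaluated to accuracy $1/N$ whenever $|x|\le N$ and $\mathrm{dist}(u(x),Q)\le\delta$.

**Step 2: A reference path.** Fix a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Set

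$$
\phi_t(v)=\vartheta(\sqrt\sigma\,v)\big(\psi_t(y_t+\sigma v)-\psi_t(y_t)\big),\qquad\nu_t\propto e^{\phi_t}\gamma .
$$

For $N$ large, tameness of $\nabla\psi_0$ and $\nabla\psi_1$ gives

$$
|\phi_t|\le M\sqrt\sigma\le1,\qquad|\nabla\phi_t|\le M\sigma,\qquad|\phi_t-\phi_{t'}|\le M|t-t'| .
$$

Let $\pi_t$ be the law of $\Psi^{-1}(y_t+\sigma V,W)$, where $V\sim\nu_t$ and $W\sim\omega$ are independent. We have $\nu_t\le e^2\gamma$, and $W$ is distributed as a tame function of a sample of $P_0$. Every moment of fixed order of $V$, $W$ and $\pi_t$ is therefore at most $M$. In particular,

$$
\nu_t(|V|>\sigma^{-1/2})\le MN^{-10}. \tag{5}
$$

By (4), with $v=(u-y_t)/\sigma$,

$$
\nabla\log\pi_t-b_t=Du^\top\big(\sigma^{-1}\nabla\phi_t(v)-\nabla\psi_t(u)\big).
$$

This difference is tame and vanishes for $|v|\le\sigma^{-1/2}$. Cauchy–Schwarz and (5) give

$$
\mathbb E_{\pi_t}|\nabla\log\pi_t-b_t|^2\le MN^{-5}. \tag{6}
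$$

For $t\in\{0,1\}$, the laws $\pi_t$ and $\bar\pi_t$ agree after conditioning on $|v|\le\sigma^{-1/2}$. Their total variation distance is at most the sum of their masses outside this event. For $\pi_t$, this mass is bounded by (5). For $\bar\pi_t$, its average over the endpoints is $\Pr(|\xi_t|>\sigma^{-1/2})\le d\sigma$.

**Step 3: Consecutive laws are close.** Let $t=j/N$ and $t^-=(j-1)/N$. With $\Delta=\phi_{t^-}-\phi_t$, Hoeffding's lemma gives

$$
\mathrm{KL}(\nu_{t^-}\|\nu_t)=\log\mathbb E_{\nu_{t^-}}e^{-(\Delta-\mathbb E_{\nu_{t^-}}\Delta)}\le\tfrac12\|\Delta\|_\infty^2\le MN^{-2}.
$$

By (F2), the $u$-marginals of $\pi_{t^-}$ and $\pi_t$ have a coupling $(U,U')$ with $\mathbb E|U-U'|^2\le MN^{-2}$. Using one independent $W\sim\omega$, put

$$
Y=\Psi^{-1}(U,W)\sim\pi_{t^-},\qquad Y'=\Psi^{-1}(U',W)\sim\pi_t .
$$

For each fixed $C$, tameness gives $(\langle Y\rangle+\langle Y'\rangle)^C|Y-Y'|^2\le\Gamma|U-U'|^2$, where every fixed moment of $\Gamma$ is at most $M$. By Hölder's inequality,

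$$
\mathbb E\big[(\langle Y\rangle+\langle Y'\rangle)^C|Y-Y'|^2\big]\le\big(\mathbb E|U-U'|^2\big)^{7/8}\big(\mathbb E\,\Gamma^8|U-U'|^2\big)^{1/8}\le MN^{-7/4}. \tag{7}
$$

**Step 4: One step of the chain.** Run the Langevin diffusion $Z_s$ for $\pi_t$ from $Y'$, with an independent Brownian motion. By (F3), $Z_s\sim\pi_t$ for all $s$. Hence the kernel $K_j(y,\cdot)=\mathrm{law}(Z_\tau\mid Y=y)$ maps $\pi_{t^-}$ to $\pi_t$.

The process $Z_s+(1-s/\tau)(Y-Y')$ starts at $Y$ and ends at $Z_\tau$. Its drift is $\nabla\log\pi_t(Z_s)+(Y'-Y)/\tau$. Apply (F4) conditionally on $Y$, and split the drift error into four terms:

$$
\begin{aligned}
&\mathbb E\,\mathrm{KL}\big(K_j(Y,\cdot)\,\|\,N(Y+\tau\hat b_t(Y),2\tau I)\big)\\
&\quad\le\frac{\mathbb E|Y-Y'|^2}{\tau}+\tau\,\mathbb E_{\pi_t}|\nabla\log\pi_t-b_t|^2+\int_0^\tau\mathbb E|b_t(Z_s)-b_t(Y)|^2ds+\tau\,\mathbb E|b_t(Y)-\hat b_t(Y)|^2 .
\end{aligned} \tag{8}
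$$

The first two terms are at most $MN^{-9/8}$, by (7) and (6).

For the third term, stationarity gives $\mathbb E|Z_s-Y'|^4\le M(\tau^4\sigma^{-8}+\tau^2)\le M\tau^2$. Since $\sigma^2Db_t$ is tame, Cauchy–Schwarz and (7) yield

$$
\mathbb E|b_t(Z_s)-b_t(Y)|^2\le M\sigma^{-4}(\tau+N^{-7/4}).
$$

The third term is thus at most $M\sigma^{-4}\tau^2=MN^{-9/8}$.

For the fourth term, $|b_t(Y)-\hat b_t(Y)|\le1/N$ unless $|Y|>N$, or $|b_t(Y)|>N-1$, or $\mathrm{dist}(u(Y),Q)>\delta$. Once $\sqrt\sigma\le\delta/2$, these events have total probability at most $MN^{-10}$, by the moment bounds and (5). On them the error is at most $|b_t(Y)|+N$. The fourth term is therefore at most $MN^{-2}$.

**Step 5: Conclusion.** Start the sampler from $\pi_0$, and compare it with the chain that has kernels $K_1,\dots,K_N$. The chain rule for relative entropy, data processing and (8) give

$$
\mathrm{KL}\big(\pi_1\,\|\,\mathrm{law}(X_N)\big)\le MN^{-1/8}.
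$$

Apply Pinsker's inequality, replace $\pi_0,\pi_1$ by $\bar\pi_0,\bar\pi_1$ using Step 2, and average over the endpoints. The total variation distance of the output from $P_\star$ is at most $O(\varepsilon)+MN^{-1/32}$. A polynomial $N$ makes this $O(\varepsilon)$, and each step has polynomial cost by Lemma B.2. ∎

## C A Hard Family When the Discrepancy Condition Fails

Notation in this appendix is local, and constants are absolute. Let $d$ be large and set

$$
a=200\sqrt d,\qquad D(\mu)=\min\{a,\max\{a-\mu,0\}\}\quad(\mu\in\mathbb R).
$$

Fix a smooth $\chi$ that is zero on $(-\infty,0]$, strictly increasing on $[0,1]$ and one on $[1,\infty)$. Both concepts will have likelihood ratio

$$
R(z)=\exp\big(-d+(d+\log K)\chi(z-a)\big),
$$

where $K>1$ is determined by $\int R\,d\gamma=1$. Thus $R=e^{-d}$ below $a$ and $R=K$ above $a+1$. The elementary bound

$$
\gamma([b,\infty))\ge\tfrac13e^{-(b+1)^2/2}\qquad(b\ge0) \tag{9}
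$$

gives $K\le3e^{(a+2)^2/2}$. The first two derivatives of $\log R$ are therefore $O(d)$.

We arrange that the two concepts appear to demand $s>a$ and $s<-a$ for one observed coordinate $s$. They are compatible only in a hidden direction.

### C.1 Lemmata

**Lemma C.1 (A planar feature map).** *There is a $\gamma$-preserving diffeomorphism $\Phi:(s,t)\mapsto(z_1,z_2)$ of $\mathbb R^2$ such that:*

1. *$z_2(s,t)=z_1(-s,t)$;*
2. *$\Phi$ changes norms by at most one, and $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ are bounded by $C\langle(s,t)\rangle^C$;*
3. *if $R(z_1(s,t))\ne R(s)$, then $t>0$ and $|(s-\mu,t)|\ge D(\mu)+a/11$ for every $\mu\in\mathbb R$.*

*Proof.* Use polar coordinates $(s,t)=(r\sin\varphi,r\cos\varphi)$. We first construct a map of angles and then correct its effect on the measure.

*The map of angles.* Let $\chi_0$ be smooth and nondecreasing, zero up to $0^\circ$ and one from $50^\circ$ on, with slope at most $1/48^\circ$. Set $\alpha(r)=10^\circ+40^\circ\chi(10r/a-11)$ and

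$$
S(r,\varphi)=\chi(4r/a-2)\cdot
\begin{cases}
\chi_0(\varphi-\alpha(r)),&0^\circ\le\varphi\le150^\circ,\\
\chi\big(8r\sin(\varphi)/a-1\big),&100^\circ\le\varphi\le180^\circ .
\end{cases}
$$

The two formulas agree on the overlap. Since $S$ vanishes near $0^\circ$ and $180^\circ$, it has a smooth odd periodic extension. Put $\psi=\varphi-45^\circ S$. Then $\psi=\varphi$ for $r\le a/2$, and differentiation gives

$$
\tfrac1{16}\le\psi_\varphi\le C(1+r/a),\qquad|\psi_r|+|\psi_{r\varphi}|\le C/a. \tag{10}
$$

For the last bound, note that $r|\sin\varphi|\le a/4$ wherever the second case is nonconstant. All derivatives of $\psi$ of order one to three are at most $C\langle r\rangle^3$.

Let $\bar z=r\cos(\psi-45^\circ)$. We claim that every point satisfies at least one of the following.

- **(I)** It lies in the closure of an open set on which $S=1$.
- **(II)** $s,\bar z\le0.96a$, or $s,\bar z\ge1.08a$.
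- **(III)** $s\ge0$, $r\ge1.1a$ and $t\ge0.19a$.
- **(IV)** $t\ge1.35a$.

If $r\le0.96a$, then (II) holds. Otherwise the first factor of $S$ is one, and there are four cases.

- *$0\le\varphi\le\alpha+50^\circ$ and $r\le1.1a$.* Then $\varphi\le60^\circ$ and $0\le\psi\le15^\circ$. Hence $s,\bar z\le1.1a\cos30^\circ$, giving (II).
- *$0\le\varphi\le\alpha+50^\circ$ and $r\ge1.1a$.* If $\varphi\le80^\circ$, then (III) holds. Otherwise $\varphi\in[80^\circ,100^\circ]$ and $\psi\in[35^\circ,55^\circ]$. Hence $s,\bar z\ge1.1a\cos10^\circ$, giving (II).
- *$\alpha+50^\circ\le\varphi\le180^\circ$.* Here (I) holds unless $\varphi\ge150^\circ$ and $s\le a/4$. In that event $\varphi-45^\circ\le\psi\le180^\circ$, so $\bar z\le s$, giving (II).
- *$-180^\circ\le\varphi\le0$.* Here $s\le0$ and $\bar z=r\cos(|\psi|+45^\circ)$. If (II) fails, then $r>0.96\sqrt2\,a>1.2a$ and $|\psi|<45^\circ$. At such radii $\psi$ is the identity on $[-50^\circ,50^\circ]$, so $\psi=\varphi$. Then $\bar z=(s+t)/\sqrt2\le t/\sqrt2$, giving (IV).

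In (III), the distance to $(\mu,0)$ is at least $r$ for $\mu\le0$, at least $r-\mu$ for $0\le\mu\le a$, and at least $t$ for $\mu\ge a$. In (IV), it is at least $t$. In both cases it is at least $D(\mu)+a/10$.

*Preserving the measure.* With $E=r^2/2$, the Gaussian measure is proportional to $e^{-E}dE\,d\varphi$. Define

$$
T_1(E,\varphi)=(E,\ \psi-\psi_E),\qquad T_2(E,\varphi)=(E-\log\psi_\varphi,\ \varphi).
$$

Both maps are the identity for $r\le a/2$. Elsewhere, (10) gives $|\psi_{E\varphi}|\le C/a^2\le\psi_\varphi/2$. Hence $T_1$ restricts to a diffeomorphism of each circle, and $T_2$ to a diffeomorphism of each ray. Their Jacobian determinants are at least $1/32$. Both pull the Gaussian measure back to

$$
e^{-E}(\psi_\varphi-\psi_{E\varphi})\,dE\,d\varphi,
$$

so $T_1\circ T_2^{-1}$ preserves $\gamma$. Let $\Phi$ be this map followed by $(s,t)\mapsto(t+s,t-s)/\sqrt2$.

Item 1 follows because $\psi$ is odd. The derivative bounds in item 2 follow from those on $\psi$ and the lower bound on the determinants. By (10), $T_2$ moves points by at most $2|\log\psi_\varphi|/r\le C/a\le1$. Since $T_1$ preserves radii, this completes item 2. Similarly, $T_1$ is within Euclidean distance $r|\psi_E|=|\psi_r|\le1$ of the map $(r,\varphi)\mapsto(r,\psi)$.

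For item 3, write the given point as $T_2(\bar x)$ and classify $\bar x$. In case (I) both corrections vanish, so $z_1=s$. In case (II) the corrected values of $s$ and $z_1$ lie on the same plateau of $R$. In cases (III) and (IV), we have $t>0$ and distance at least $D(\mu)+a/10-1\ge D(\mu)+a/11$. ∎

**Lemma C.2 (Hiding a coordinate at all scales).** *Let $m=d-1$, and let $\theta\in\mathbb R^m$ be a unit vector. There is a $\gamma$-preserving diffeomorphism $F_\theta$ of $\mathbb R^m$ that changes norms by at most $\sqrt m$, with $DF_\theta$, $(DF_\theta)^{-1}$ and $D^2F_\theta$ bounded by $C$. Whenever $|\theta\cdot v_0|\le|v_0|/20$, it satisfies*

$$
\theta\cdot F_\theta(v)\le1.02\,|v-v_0|+3\sqrt m\qquad\text{for all }v. \tag{11}
$$

*Proof.* Put $g=(m+|v|^2)^{-1/2}$, and let $F_\theta$ be the time-one flow of

$$
\mathcal V(v)=-(g+g^3)\big(|v|^2\theta-(\theta\cdot v)v\big)+(m-1)g\,\theta .
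$$

Direct calculation gives $\operatorname{div}\mathcal V=(m-1)g\,\theta\cdot v=v\cdot\mathcal V$. Thus $\operatorname{div}(\gamma\mathcal V)=0$, and the norm of a trajectory changes at rate at most $(m-1)g\le\sqrt m$. The first two derivatives of $\mathcal V$ are bounded by an absolute constant, so Grönwall's inequality gives the derivative bounds.

Write $v=v_\parallel\theta+v_\perp$ with $v_\perp\perp\theta$. Along the flow,

$$
\dot v_\parallel\le-g|v_\perp|^2+\sqrt m,\qquad\dot v_\perp=(g+g^3)\,v_\parallel v_\perp .
$$

We may assume $\theta\cdot F_\theta(v)>\sqrt m$. Then $v_\parallel$ is positive throughout the trajectory, and $|v_\perp|$ is nondecreasing. In terms of the initial values, $1/g\le L:=v_\parallel+|v_\perp|+2\sqrt m$ throughout. Using $b^2/L\ge b/5-L/100$, we get

$$
\theta\cdot F_\theta(v)\le v_\parallel+\sqrt m-|v_\perp|^2/L\le1.01\,v_\parallel-0.1\,|v_\perp|+3\sqrt m .
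$$

The function $1.01\,v_\parallel-0.1\,|v_\perp|$ is $1.02$-Lipschitz and nonpositive at $v_0$. This proves (11). ∎

### C.2 Proof of Theorem 4.3

**The instances.** Write $x=(s,v)\in\mathbb R\times\mathbb R^{d-1}$. Let $(t,w)$ be the coordinates of $F_\theta(v)$ in an orthonormal basis whose first vector is $\theta$. Define

$$
A_\theta(x)=(\Phi(s,t),w)=(z_1,z_2,w),\qquad p_0=\gamma,\qquad p_i=\gamma\,R(z_i).
$$

The map $A_\theta$ preserves $\gamma$, so this is a latent concept model without edges. Lemmas C.1 and C.2 give the pointwise bounds of Asm. 3.2 with $\Lambda=d^{O(1)}$. Since $p_i\le K\gamma$, we have $\mathbb E_{p_i}e^{|X|}\le e^{Cd}$. Jensen's inequality then gives the tail bound.

We compare these instances with reference densities that do not depend on $\theta$:

$$
p_0^\circ=\gamma,\qquad p_1^\circ=\gamma\,R(s),\qquad p_2^\circ=\gamma\,R(-s).
$$

Let $H_i=\{p_i\ne p_i^\circ\}$. The cases $i=1,2$ are related by $s\mapsto-s$, so we treat $i=1$.

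Call $\mu=(\mu_s,\mu_v)$ *blind* if $|\theta\cdot\mu_v|\le|\mu_v|/20$, and abbreviate $D=D(\mu_s)$. For blind $\mu$ and $x\in H_1$, the two lemmas give $D+a/11\le1.02|x-\mu|+3\sqrt d$. Since $D\le a$ and $3\sqrt d=0.015a$,

$$
\mathrm{dist}(\mu,H_1)\ge D+a/20. \tag{12}
$$

In particular, the true and reference scores at level zero agree at blind points.

**Scores at positive noise.** Fix a noise level $\sigma>0$ and a blind point $y$. Set $\mu=y/(1+\sigma^2)$, which is also blind, and $\beta^2=\sigma^2/(1+\sigma^2)\le1$. The true and reference noisy densities at $y$ equal the density of $N(0,(1+\sigma^2)I)$ times, respectively,

$$
J(\mu)=\mathbb E\,R(z_1(\mu+\beta G)),\qquad J^\circ(\mu)=\mathbb E\,R(\mu_s+\beta G_1),
$$

where $G\sim\gamma$. We have

$$
J^\circ\ge\frac K3\exp\Big(-d-\frac{(D+2)^2}{2\beta^2}\Big).
$$

For $\mu_s\le0$, this follows from $R\ge e^{-d}$ and the bound on $K$. For $\mu_s>0$, it follows from $J^\circ\ge K\Pr(G_1\ge(D+1)/\beta)$ and (9).

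On the other hand, $\nabla\,\mathbb Ef(\mu+\beta G)=\beta^{-1}\mathbb E[Gf(\mu+\beta G)]$, and $\mathbb E[(1+|G|)e^{0.99|G|^2/2}]\le e^{5d}$. Together with (12), these give

$$
\begin{aligned}
|J-J^\circ|+\beta|\nabla J-\nabla J^\circ|&\le K\,\mathbb E\big[(1+|G|)\mathbf 1\{\beta|G|\ge D+a/20\}\big]\\
&\le K\exp\Big(5d-\frac{0.99(D+a/20)^2}{2\beta^2}\Big).
\end{aligned} \tag{13}
$$

For $0\le D\le a$ and large $d$, we have $0.99(D+a/20)^2-(D+2)^2\ge a^2/500=80d$. The right side of (13) is therefore at most

$$
3e^{6d-40d/\beta^2}J^\circ\le\beta e^{-30d}J^\circ .
$$

Also $|\nabla J^\circ|/J^\circ\le\sup|(\log R)'|\le Cd$. Consequently $|\nabla\log J-\nabla\log J^\circ|\le e^{-d}$, and the noisy scores at $y$ differ by at most $e^{-d}$.

The bound on the expectation in (13) also applies with $\mu=0$ and $\beta=1$, where $J^\circ=1$. It gives $\mathrm{TV}(P_i,P_i^\circ)\le K\gamma(H_i)\le e^{-d}$.

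**The oracles.** Return the reference score at blind points and the true score elsewhere. By the preceding estimates, these oracles have the stated accuracy.

**The lower bound.** Let an algorithm use at most $T\le e^{d/1000}$ samples and queries. Run it on the reference distributions, and draw $\theta$ independently and uniformly from the sphere. By the standard spherical cap bound, a fixed point fails to be blind with probability at most $2e^{-(d-1)/800}$.

Couple this run with the run on instance $\theta$. Except with probability

$$
2(T+1)e^{-(d-1)/800}+Te^{-d}=o(1),
$$

all queries and the output of the reference run are blind, and all samples agree. The two runs then coincide. Hence, for some $\theta$, the algorithm outputs a blind point with probability $1-o(1)$.

Under $P_\star$, both $z_1$ and $z_2$ exceed $a$ with probability at least $1-2e^{-d}$. In that event $R(z_1),R(z_2)>e^{-d}$, while one of $R(s),R(-s)$ equals $e^{-d}$. The point thus lies in $H_1\cup H_2$, and by (12) it is not blind. The total variation distance is $1-o(1)$. ∎

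### C.3 Proof of Corollary 4.4

Append $m-1$ directly observed standard Gaussian coordinates $y_1,\dots,y_{m-1}$ to each concept block. For block $i$, make available the base model and the $m-1$ models with likelihood ratios

$$
R(z_i)e^{y_1-1/2},\quad e^{y_2-1/2},\quad\dots,\quad e^{y_{m-1}-1/2}.
$$

The first of these is the model to be composed. Asm. 3.2 continues to hold with $\Lambda=d^{O(1)}$. The Jacobian of the log-ratios contains an identity matrix of size $m-1$, so its singular values are at least one.

Every available distribution is the product of a distribution from Thm. 4.3 and a known Gaussian. Each sample or query, at any noise level, can therefore be simulated by one call to the original oracles. Discarding the new coordinates maps the new composition to the original $P_\star$. An algorithm contradicting the corollary would thus contradict Thm. 4.3. ∎
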